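# The Exact Worst-Case Trade-off between Cost and Overshoot in Reaching Consensus by Correcting the Initial Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract**—If the powers of the influence matrix $P$ in the DeGroot model converge, then consensus can be enforced by moving the vector of initial opinions into a certain subspace $T_P$. The orthogonal projection proposed by Agaev and Chebotarev is the smallest such correction, but it can take opinions out of their initial range. For every number of agents $n\ge3$, we find the exact worst-case trade-off between this overshoot and the Euclidean size of a correction, linear or not. The overshoot of the orthogonal projection can be about $\sqrt n/4$ times the length of the range, and eliminating overshoot enlarges the correction by a worst-case factor of exactly $\sqrt{n-1}$. For each $P$, we find the least overshoot of a linear projection onto $T_P$, which shows when a stochastic projection exists. We also construct linear projections that come within $0.3$ of the optimal worst-case overshoot whenever the latter is at least $1$. Finally, for a fixed positive overshoot and large $n$, retaining the consensus of the orthogonal projection method more than doubles the worst-case factor.

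## 1. INTRODUCTION

Iterative averaging is a basic mechanism of coordination in multi-agent systems; see the surveys [1, 2]. In the DeGroot model [3], a vector $x\in\mathbb R^n$ of initial opinions becomes $P^kx$ after $k$ steps, where $P$ is a row stochastic influence matrix. Throughout the paper, $P$ is assumed to be *proper*, which means that $P^\infty=\lim_{k\to\infty}P^k$ exists. The vectors $x$ for which all components of $P^\infty x$ coincide form a subspace $T_P$, the *region of convergence to consensus*.

For the case $T_P\ne\mathbb R^n$, Agaev and Chebotarev [4] proposed to start with a *preequalization*, which replaces $x$ by its orthogonal projection $Sx$ onto $T_P$. They proved that $P^\infty S$ is a stochastic matrix of rank one and called it the *regularized power limit* of $P$. The method was carried over to continuous time in [5] and described by means of a pseudoinverse matrix in [6]. In [7], it was compared with the *latent consensus* produced by vanishingly weak additional links.

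Averaging never takes an opinion out of the range of the initial opinions. This property is needed when opinions are probabilities, as in [3], and in distributed computing it is imposed as the validity condition [8]. The projection $S$ lacks it, since $S$ can have negative entries. A stochastic substitute for $S$ is asked for in [4, Section 9]. To our knowledge, neither the size of the violation nor the price of removing it has been estimated.

We measure a preequalization by its *cost*, the factor by which the correction may exceed the smallest possible one, and its *overshoot*, the distance by which an opinion may leave the initial range, divided by the length of this range. The main result is an exact expression for the least overshoot that can be guaranteed at cost $K$ in all systems of $n\ge3$ agents. It vanishes if and only if $K\ge\sqrt{n-1}$. For $1\le K<\sqrt{n-1}$, it differs by less than $1/(8\sqrt{n-1})$ from

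$$
F_n(K)=\frac{K\sqrt n-\sqrt{(K^2-1)(n-1)}-1}{4}. \tag{1}
$$

The lower bound covers all preequalizations, including nonlinear and discontinuous ones.

Sections 2 and 3 contain the definitions and the known facts that we use. The extremal systems are constructed in Section 4, and their extremality is established in Section 5. Sections 6 and 7 are devoted to linear preequalization. In Section 8, we find the cost of retaining the regularized power limit. The longer proofs are collected in the Appendix.

## 2. BASIC NOTATION

The Euclidean norm is denoted by $\|\cdot\|$, the vector of ones by $\mathbf 1$, and the $g$th coordinate vector by $e_g$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning. Let $d(x)=\|Sx-x\|$ be the distance from $x$ to $T_P$, and let $\Delta(x)=\max x-\min x$, where the maximum and the minimum are taken over the components.

A *preequalization* for $P$ is an arbitrary map $Q:\mathbb R^n\to T_P$. It has *cost at most* $K\ge1$ if, for all $x$, the vector $y=Q(x)$ satisfies

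$$
\|y-x\|\le K\,d(x). \tag{2}
$$

It has *overshoot at most* $\theta\ge0$ if, for all $x$,

$$
\min x-\theta\Delta(x)\le y_g\le\max x+\theta\Delta(x),\qquad g=1,\ldots,n. \tag{3}
$$

Since $P$ is stochastic, the bounds (3) then hold along the whole trajectory $P^ky$. The only preequalization of cost $1$ is $S$.

We always write $\kappa=\sqrt{K^2-1}$. For $y\in T_P$, the Pythagorean theorem shows that (2) is equivalent to

$$
\|y-Sx\|\le\kappa\,d(x). \tag{4}
$$

A linear preequalization of finite cost fixes every vector of $T_P$, so it is a *projection onto* $T_P$. Its row sums are equal to $1$, because $\mathbf 1\in T_P$. If the negative entries of a row sum to $-N$, then this row maps the cube $[0,1]^n$ onto $[-N,1+N]$. Hence the overshoot of a projection $Q$ is the largest such $N$, which equals $(\|Q\|_\infty-1)/2$. It is zero exactly when $Q$ is stochastic.

## 3. KNOWN PROPERTIES OF THE ORTHOGONAL PROJECTION

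Let $C_1,\ldots,C_\nu$ be the *final classes* of $P$, i.e., the closed communicating classes of the corresponding Markov chain, and let $m_i=|C_i|$. Their members are called *basic* agents. Denote by $\pi^i\in\mathbb R^n$ the stationary probability vector of $P$ supported on $C_i$. For $g\in C_i$, its $g$th component is positive; we denote it by $\pi_g$. Put $\mu_i(x)=(\pi^i)^{\rm T}x$.

The rows of $P^\infty$ indexed by $C_i$ are equal to $(\pi^i)^{\rm T}$, and the other rows are convex combinations of these [9, Chapter 13]. Therefore (cf. [4, Section 5]),

$$
T_P=\{x:\ \mu_1(x)=\cdots=\mu_\nu(x)\},\qquad
T_P^\perp=\Big\{\sum_ic_i\pi^i:\ \sum_ic_i=0\Big\}. \tag{5}
$$

By [4, Theorems 2 and 3], the regularized power limit is $P^\infty S=\mathbf 1\alpha^{\rm T}$, where

$$
\alpha=\frac{\sum_i\beta_i\pi^i}{\sum_i\beta_i},\qquad \beta_i=\frac1{\|\pi^i\|^2}.
$$

The projection itself has the form

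$$
Sx=x+\sum_i\beta_i\big(\alpha^{\rm T}x-\mu_i(x)\big)\pi^i. \tag{6}
$$

Indeed, by (5), the right-hand side belongs to $T_P$, and the sum in it belongs to $T_P^\perp$.

## 4. SYSTEMS WITH ONE LEADER

Let $n\ge3$, $j\in\{1,\ldots,n-2\}$, $m=n-1-j$, and $t>0$. Consider two final classes. The first consists of agent $1$, the *leader*, and $j$ *followers*; the second consists of the remaining $m$ agents. Their stationary vectors are

$$
\pi^1=\frac1{1+t}\Big(1,\frac tj,\ldots,\frac tj,0,\ldots,0\Big)^{\rm T},\qquad
\pi^2=\Big(0,0,\ldots,0,\frac1m,\ldots,\frac1m\Big)^{\rm T}.
$$

For definiteness, let $P_{j,t}$ be the matrix whose rows indexed by $C_i$ are $(\pi^i)^{\rm T}$, $i=1,2$. Its region of convergence to consensus is the hyperplane orthogonal to $f=(1+t)(\pi^1-\pi^2)$. We have $f_1=1$ and $\|f\|^2=1+a^2$, where

$$
a=a_j(t)=\sqrt{\frac{t^2}{j}+\frac{(1+t)^2}{n-1-j}}. \tag{7}
$$

Let $x$ assign opinion $0$ to the followers and opinion $1$ to everyone else. Then $f^{\rm T}x=-t$, so

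$$
Sx=x+\frac{t}{1+a^2}f,\qquad d(x)=\frac t{\sqrt{1+a^2}}. \tag{8}
$$

Thus, the projection raises the leader's opinion, although this opinion is already maximal. The following proposition limits what can be done to avoid this.

**Proposition 1.** *Every preequalization for $P_{j,t}$ of cost at most $K$ has overshoot at least $t(1-\kappa a)/(1+a^2)$, where $a=a_j(t)$.*

Indeed, $\|Se_1\|^2=1-f_1^2/\|f\|^2=a^2/(1+a^2)$. If $y\in T_P$ satisfies (4), then by (8),

$$
y_1=(Sx)_1+(Se_1)^{\rm T}(y-Sx)\ge1+\frac t{1+a^2}-\frac{\kappa at}{1+a^2}.
$$

**Example 1.** Take $n=25$, $j=10$, and $t=5/2$. The stationary weight of the leader is $2/7$, and that of every other agent is $1/14$. All initial opinions are $0$ or $1$. The orthogonal projection gives the followers opinion $1/4$, the second class opinion $3/4$, and the leader opinion $2$.

## 5. THE EXACT TRADE-OFF BETWEEN COST AND OVERSHOOT

The best bound provided by Proposition 1 is

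$$
\Theta_n(K)=\max_{1\le j\le n-2}\ \sup_{t>0}\ \frac{t\big(1-\kappa\,a_j(t)\big)}{1+a_j(t)^2}. \tag{9}
$$

Letting $t\to0$ shows that $\Theta_n(K)\ge0$. It turns out that no other system is worse than the systems with one leader.

**Theorem 1.** *Let $n\ge3$, $K\ge1$, and $\theta\ge0$. Every proper stochastic matrix of order $n$ admits a preequalization with cost at most $K$ and overshoot at most $\theta$ if and only if $\theta\ge\Theta_n(K)$.*

The required preequalization can be computed by convex quadratic programming: it suffices to choose the vector nearest to $x$ among all $y\in T_P$ satisfying (3).

The next theorem evaluates (9) in terms of the function (1).

**Theorem 2.** *Let $n\ge3$.*

1. *$\Theta_n(K)=0$ if and only if $K\ge\sqrt{n-1}$.*
2. *If $1\le K<\sqrt{n-1}$, then*
$$
F_n(K)-\frac1{8\sqrt{n-1}}<F_{n-1}(K)\le\Theta_n(K)\le F_n(K).
$$
3. *The overshoot of the orthogonal projection never exceeds $(\sqrt n-1)/4$. If $n$ is a perfect square, then this value is attained.*

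For fixed $K$, Theorem 2 gives $\Theta_n(K)\sim(K-\sqrt{K^2-1})\sqrt n/4$ as $n\to\infty$. Consequently, every method whose corrections are within a constant factor of the smallest ones has worst-case overshoot of order at least $\sqrt n$.

Conversely, let $K_n(\theta)$ be the least cost that can be guaranteed for all proper matrices of order $n$ when the overshoot is at most $\theta$.

**Corollary 1.** *For $n\ge3$, $K_n(0)=\sqrt{n-1}$. For fixed $\theta>0$ and $n\to\infty$,*

$$
K_n(\theta)\sim\frac{\sqrt n}{1+4\theta+\sqrt{8\theta+16\theta^2}}. \tag{10}
$$

**Remark 1.** The proof of sufficiency in Theorem 1 applies to any subspace $T$ containing $\mathbf 1$. In particular, for $n\ge3$ and $x\in[0,1]^n$,

$$
\operatorname{dist}\big(x,\,T\cap[0,1]^n\big)\le\sqrt{n-1}\,\operatorname{dist}(x,T).
$$

Hoffman's error bound [10] gives an inequality of this type with a constant depending on $T$. Here the constant is the best one valid for all such subspaces.

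**Remark 2.** The consensus domain of the protocol $\dot x=-Lx$ with a Laplacian matrix $L$ is $T_P$ for $P=I-\tau L$ and small $\tau>0$ [5, Section 4]. Thus, our results hold in continuous time as well.

## 6. CAN THE PROJECTION BE STOCHASTIC?

The substitute for $S$ discussed in [4, Section 9] is a stochastic matrix that maps $\mathbb R^n$ into $T_P$, does not alter the vectors of $T_P$, and is close to $P$. The first requirements say that it is a projection onto $T_P$ with zero overshoot. We now find the least overshoot of a projection for every $P$.

Let $w\in\mathbb R^\nu$ be a probability vector. Assign numbers $z_g\ge0$ to the basic agents so that $\sum_{g\in C_i}\pi_gz_g=1$ for every $i$. Define

$$
(Qx)_g=x_g+z_g\Big(\sum_lw_l\mu_l(x)-\mu_i(x)\Big),\qquad g\in C_i, \tag{11}
$$

and leave the opinions of the nonbasic agents unchanged.

**Proposition 2.** *The map (11) is a projection onto $T_P$. It leads to the consensus $\sum_lw_l\mu_l(x)$, and its overshoot is*

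$$
\max_i\,\max_{g\in C_i}\ z_g(1-w_i)(1-\pi_g). \tag{12}
$$

Indeed, $\mu_i(Qx)=\sum_lw_l\mu_l(x)$ for all $i$, and $Qx=x$ for $x\in T_P$. In row $g\in C_i$, the entries outside $C_i$ are nonnegative. So is the diagonal entry $1-z_g(1-w_i)\pi_g$, since $\pi_gz_g\le1$. The remaining entries are nonpositive and sum to $-z_g(1-w_i)(1-\pi_g)$.

For each final class with $m_i\ge2$, put

$$
\rho_i=\sum_{g\in C_i}\frac{\pi_g}{1-\pi_g}.
$$

**Theorem 3.** *For any proper stochastic matrix $P$, the least overshoot of a projection onto $T_P$ is*

$$
\theta_P=\max_J\frac{|J|-1}{\sum_{i\in J}\rho_i}, \tag{13}
$$

*where $J$ runs over the nonempty subsets of $\{i:m_i\ge2\}$, and $\theta_P=0$ if there are no such subsets. The minimum is attained by a projection of the form (11).*

**Corollary 2.**

1. *A stochastic projection onto $T_P$ exists if and only if at most one final class contains more than one agent.*
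2. *For all $P$ of order $n$, $\theta_P\le(1-1/\sqrt n)^2<1$. Equality holds for $\sqrt n$ final classes of size $\sqrt n$ with uniform stationary vectors.*

Thus, as soon as two final classes have several agents each, the substitute sought in [4] does not exist, even if closeness to $P$ is not required. In this case, a preequalization with finite cost and no overshoot must be nonlinear.

**Remark 3.** The number $1+2\theta_P$ is the relative projection constant of $T_P$ in $\ell_\infty^n$. Blatter and Cheney [11] showed that for a hyperplane $f^{\rm T}x=0$ with $\|f\|_1=1$ and $\|f\|_\infty<1/2$, this constant is $1+\big(\sum_g|f_g|/(1-2|f_g|)\big)^{-1}$. For $\nu=2$, (13) reduces to their formula, and our choice of $z_g$ extends the one that is optimal for hyperplanes. Partial results in codimension two are given in [12]; for general subspaces, the constant can be computed by linear programming [13]. Item 1 of Corollary 2 is close to the known descriptions of the ranges of norm-one projections [14].

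**Example 2.** In Example 1 of [4], the stationary weights of the two final classes are $(0.4,0.4,0.2)$ and $(0.4,0.6)$. Then $\rho_1=19/12$, $\rho_2=13/6$, and $\theta_P=4/15$. The orthogonal projection has overshoot $3/11$, which is only slightly larger.

**Example 3.** By (6), $S$ has the form (11) with $z_g=\beta_i\pi_g$ and $w_i=\beta_i/\sum_l\beta_l$. For doubly stochastic $P$, we get $z_g=1$, so the overshoot of $S$ is less than $1$. However, symmetry of the links alone does not help.

Take two undirected cycles of equal length and join one more vertex to $\lfloor3\sqrt n\rfloor$ vertices of the first cycle, where $n$ is the total number of vertices. Let each agent average its own opinion and those of its neighbors with equal weights. Within a class, the stationary weights are proportional to the degrees increased by $1$. Hence the added vertex has weight $p\sim2/\sqrt n$, while $\|\pi^1\|^2+\|\pi^2\|^2\sim8/n$. Its term in (12) is $p(1-p)/(\|\pi^1\|^2+\|\pi^2\|^2)\sim\sqrt n/4$, which is asymptotically the worst possible value.

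## 7. NEARLY OPTIMAL LINEAR PROJECTIONS

By Corollary 2, projections cannot guarantee a fixed overshoot $\theta<1$ for all $n$, whatever their cost. Above this level, linearity loses little.

For $0<\varepsilon\le1$, let $S_\varepsilon$ be the projection (11) with

$$
\beta_i(\varepsilon)=\Big(\frac{1-\varepsilon}{m_i}+\varepsilon\|\pi^i\|^2\Big)^{-1},\qquad
w_i=\frac{\beta_i(\varepsilon)}{\sum_l\beta_l(\varepsilon)},\qquad
z_g=\beta_i(\varepsilon)\Big(\frac{1-\varepsilon}{m_i}+\varepsilon\pi_g\Big). \tag{14}
$$

**Theorem 4.** *Let $P$ be a proper stochastic matrix of order $n\ge3$.*

1. *$S_\varepsilon$ has cost at most $(1+\varepsilon)/(2\sqrt\varepsilon)$ and overshoot at most $\max\{1,\sqrt{\varepsilon n}/4\}$.*
2. *If $K\ge1$ and $\varepsilon=(K-\sqrt{K^2-1})^2$, then $S_\varepsilon$ has cost at most $K$ and overshoot at most $\max\{1,\ \Theta_n(K)+0.3\}$.*

The family (14) connects the two concepts of consensus contrasted in [7]. At one end, $S_1=S$. At the other, if all agents are basic and $\varepsilon\to0$, then $w_i\to m_i/n$, and the consensus tends to $n^{-1}\mathbf 1^{\rm T}P^\infty x$. This is the latent consensus obtained by regularization of the PageRank type [7, Theorem 5].

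## 8. THE COST OF RETAINING THE REGULARIZED POWER LIMIT

The preequalizations considered so far may change the resulting consensus. The value $\alpha^{\rm T}x$ always lies in the initial range, so one might hope to retain it while reducing the overshoot. Define $K_n^\alpha(\theta)$ in the same way as $K_n(\theta)$, but using only those preequalizations, linear or not, that satisfy $P^\infty Q(x)=\mathbf 1\alpha^{\rm T}x$ for all $x$.

**Theorem 5.** *Let $n\ge3$. Then $K_n^\alpha(0)=\infty$, whereas for $\theta>0$,*

$$
K_n^\alpha(\theta)\le\sqrt{1+\frac n{16\theta^2}}.
$$

*For fixed $\theta>0$ and $n\to\infty$, we have $K_n^\alpha(\theta)\sim\sqrt n/(4\theta)$.*

The denominator in (10) exceeds $8\theta$. Hence, for fixed $\theta>0$ and large $n$, retaining the regularized power limit more than doubles the worst-case cost. If no overshoot is allowed, the difference is already unbounded for three agents: $K_3(0)=\sqrt2$, while $K_3^\alpha(0)=\infty$.

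## 9. CONCLUSION

We have determined how far the overshoot of the orthogonal projection method can be reduced in the worst case. The exact trade-off runs from an overshoot of about $\sqrt n/4$ at cost $1$ to zero overshoot at cost $\sqrt{n-1}$, and systems with one leader are extremal throughout. Linear projections can always keep the overshoot below $1$, but they can eliminate it only if at most one final class has several agents. The projections $S_\varepsilon$ come within $0.3$ of the optimal worst-case overshoot whenever the latter is at least $1$. We do not know whether linear projections can attain the optimum exactly in this range.

## APPENDIX

The proof of Theorem 1 rests on a lemma that compares an arbitrary obstruction to preequalization with a system of Section 4.

**Lemma A.1.** *Let $h,v\in\mathbb R^n$ and $r=h-v$. Suppose that*

$$
\|h\|_1=1,\qquad\|v\|_1=1+2\tau,\quad\tau>0,\qquad\mathbf 1^{\rm T}r=0,\qquad v^{\rm T}r=0.
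$$

*Then there are $j\in\{1,\ldots,n-2\}$ and $t>0$ such that $a=a_j(t)$ satisfies*

$$
\tau\le\frac t{1+a^2}\qquad\text{and}\qquad a\|r\|\le\|v\|.
$$

**Proof of Lemma A.1.** Let $b$ be the common part of $h$ and $v$: if $h_gv_g>0$, then $b_g$ is whichever of $h_g,v_g$ has the smaller modulus, and otherwise $b_g=0$. Put $q=h-b$ and $u=v-b$, so that $r=q-u$. For every $g$,

$$
b_gq_g\ge0,\qquad b_gu_g\ge0,\qquad q_gu_g\le0,
$$

and $b_gq_g>0$ implies $u_g=0$. In particular,

$$
\|b\|_1+\|q\|_1=1,\qquad\|u\|_1=\|q\|_1+2\tau. \tag{A.1}
$$

Let $q_+$ and $q_-$ be the sums of the moduli of the positive and the negative components of $q$. By (A.1) and $\mathbf 1^{\rm T}u=\mathbf 1^{\rm T}q$, the corresponding sums for $u$ are $\tau+q_+$ and $\tau+q_-$. Thus, $u$ has components of both signs.

Set $U=\|u\|^2>0$, $X=-u^{\rm T}q\ge0$, and $R=\|q\|$. Expanding $(b+u)^{\rm T}(q-u)=0$ gives

$$
R\|b\|\ge b^{\rm T}q=U+X+b^{\rm T}u\ge U+X>0. \tag{A.2}
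$$

Therefore $R>0$, and $b_gq_g>0$ for some $g$, so $u$ has a zero component.

Let $u$ have $j$ negative and $j'$ positive components. Changing the signs of $h$ and $v$ if necessary, we may assume that $1\le j\le j'\le n-1-j$. By the Cauchy–Schwarz inequality and $j\le j'$,

$$
U\ge\frac{(\tau+q_-)^2}{j}+\frac{(\tau+q_+)^2}{j'}
\ge\frac{\tau^2}{j}+\frac{\tau^2+2\tau(q_++q_-)+q_+^2+q_-^2}{j'}.
$$

Here $q_++q_-\ge R$ and $q_+^2+q_-^2\ge R^2$. With $t=\tau/R$ and $a=a_j(t)$, we obtain

$$
U\ge\frac{\tau^2}j+\frac{(\tau+R)^2}{n-1-j}=R^2a^2. \tag{A.3}
$$

By (A.1), $\|b\|\le1-R$. Now (A.2) and (A.3) yield $R^2a^2\le R(1-R)$, i.e., $R\le1/(1+a^2)$. Since $\tau=tR$, the first assertion follows.

Finally, $\|v\|^2\ge\|b\|^2+U$ and $\|r\|^2=R^2+2X+U$. Using (A.2) and (A.3) once more, we get

$$
R^2\|v\|^2\ge(U+X)^2+R^2U\ge U(U+2X+R^2)\ge R^2a^2\|r\|^2,
$$

which is the second assertion. ∎

**Proof of Theorem 1.** Necessity follows from Proposition 1.

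Let $\theta\ge\Theta_n(K)$, and fix $P$ and $x$. We need a vector $y\in T_P$ satisfying (3) and (4). If $\Delta(x)=0$, take $y=x$. Otherwise, since $\mathbf 1\in T_P$, we may shift and rescale the opinions so that $\min x=-1$ and $\max x=1$. Then (3) becomes $\|y\|_\infty\le1+2\theta$.

Suppose that this cube does not meet the set $\{y\in T_P:\|y-Sx\|\le\kappa d\}$, where $d=d(x)$. Both sets are compact and convex, so they are strictly separated by a vector $h$ with $\|h\|_1=1$. Put $v=Sh$ and $r=h-v\in T_P^\perp$. Comparing the minimum of $h^{\rm T}y$ on the second set with its maximum on the cube gives

$$
v^{\rm T}x-\kappa d\|v\|>1+2\theta. \tag{A.4}
$$

Write $v^{\rm T}x=1+2\sigma$ and $\|v\|_1=1+2\tau$. Then $\tau\ge\sigma>0$. Since $h^{\rm T}x\le1$ and $r^{\rm T}Sx=0$,

$$
2\sigma\le-r^{\rm T}x=r^{\rm T}(Sx-x)\le\|r\|\,d.
$$

In particular, $r\ne0$, and (A.4) implies

$$
\theta<\sigma\Big(1-\kappa\frac{\|v\|}{\|r\|}\Big).
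$$

The expression in parentheses is positive because $\theta\ge0$. As $\mathbf 1$ and $v$ belong to $T_P$, Lemma A.1 applies. It gives

$$
\theta<\tau\Big(1-\kappa\frac{\|v\|}{\|r\|}\Big)\le\frac{t(1-\kappa a)}{1+a^2}\le\Theta_n(K),
$$

a contradiction. ∎

**Proof of Theorem 2.** We start with item 2. For $N>K^2$ and $a>0$, let

$$
G_N(a)=\frac{(a\sqrt{N-1}-1)(1-\kappa a)}{2(1+a^2)}.
$$

Put $a=\cot\varphi$, $\sqrt{N-1}=\tan\gamma$, and $\kappa=\tan\psi$, where $0<\varphi<\pi/2$ and $0\le\psi<\gamma<\pi/2$. Then

$$
G_N(a)=\frac{K\sqrt N}2\sin(\gamma-\varphi)\sin(\varphi-\psi)
=\frac{K\sqrt N}4\big(\cos(\gamma+\psi-2\varphi)-\cos(\gamma-\psi)\big).
$$

Hence $\max_aG_N(a)=F_N(K)>0$. The maximum is attained at $\varphi=(\gamma+\psi)/2$, where both factors in the numerator of $G_N$ are positive.

By (7) and the Cauchy–Schwarz inequality, $a_j(t)\sqrt{n-1}\ge1+2t$. Therefore, every positive fraction in (9) is at most $G_n(a_j(t))$, and $\Theta_n(K)\le F_n(K)$.

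For the lower bound, let $a$ maximize $G_{n-1}$. Put

$$
t=\frac{a\sqrt{n-2}-1}2>0,\qquad\xi=\frac{(n-2)t}{1+2t},\qquad j=\lceil\xi\rceil.
$$

Then $1\le j\le n-2$, $j\ge\xi$, and $n-1-j\ge n-2-\xi>0$, so

$$
a_j(t)^2\le\frac{t^2}\xi+\frac{(1+t)^2}{n-2-\xi}=\frac{(1+2t)^2}{n-2}=a^2.
$$

As $1-\kappa a>0$, the corresponding fraction in (9) is at least $t(1-\kappa a)/(1+a^2)=F_{n-1}(K)$. Finally, concavity of the square root and $K-\kappa\le1$ give

$$
F_n(K)-F_{n-1}(K)\le\frac{(K-\kappa)(\sqrt n-\sqrt{n-1})}4<\frac1{8\sqrt{n-1}}.
$$

Now consider item 1. If $K<\sqrt{n-1}$, then $\Theta_n(K)\ge F_{n-1}(K)>0$. If $K\ge\sqrt{n-1}$, then $\kappa^2\ge n-2$, while $a_j(t)^2>1/(n-2)$. All fractions in (9) are then negative, and $\Theta_n(K)=0$.

The bound in item 3 follows from Theorem 1 and item 2 with $K=1$. If $n=s^2$, take $t=s/2$ and $j=s(s-1)/2$. Then $a_j(t)^2=(s+1)/(s-1)$, and Proposition 1 gives overshoot at least $(s-1)/4$. ∎

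**Proof of Corollary 1.** The first assertion follows from Theorem 1 and item 1 of Theorem 2. For fixed $c\in(0,1)$, item 2 of Theorem 2 and (1) yield

$$
\lim_{n\to\infty}\Theta_n(c\sqrt n)=\frac14\Big(\frac{c+c^{-1}}2-1\Big).
$$

The right-hand side strictly decreases in $c$ and equals $\theta$ when $c^{-1}=1+4\theta+\sqrt{8\theta+16\theta^2}$. Since $\Theta_n$ is nonincreasing, Theorem 1 gives (10). ∎

**Proof of Theorem 3.** Let $Q$ be a projection onto $T_P$ with overshoot $\theta$. The rows of $Q-I$ are orthogonal to $T_P$. By (5), row $g$ of $Q$ is the transpose of

$$
e_g+\sum_lc_{gl}\pi^l,\qquad\text{where}\quad\sum_lc_{gl}=0.
$$

Let $\chi^l$ be the indicator vector of $C_l$. Since $Q\chi^l\in T_P$, the number

$$
w_l=\mu_i(Q\chi^l)=\delta_{il}+\sum_{g\in C_i}\pi_gc_{gl} \tag{A.5}
$$

does not depend on $i$; here $\delta_{il}$ is the Kronecker delta. The numbers $w_l$ sum to $1$, but some of them may be negative.

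Fix a set $J$ admissible in (13), and put $\sigma=-\sum_{l\notin J}w_l=\sum_{l\in J}w_l-1$. Let $i\in J$ and $g\in C_i$. In row $g$, the entries indexed by $C_i\setminus\{g\}$ sum to $c_{gi}(1-\pi_g)$, and those indexed by the classes $C_l$ with $l\notin J$ sum to $\sum_{l\notin J}c_{gl}$. With $s_g=\max\{0,-\sum_{l\notin J}c_{gl}\}$, we therefore have

$$
\theta\ge s_g-c_{gi}(1-\pi_g)\ge(1-\pi_g)(s_g-c_{gi}).
$$

Multiply this by $\pi_g/(1-\pi_g)$ and sum over $g\in C_i$. By (A.5),

$$
\theta\rho_i\ge\max\{0,\sigma\}+1-w_i.
$$

Summation over $i\in J$ gives

$$
\theta\sum_{i\in J}\rho_i\ge|J|\max\{0,\sigma\}+|J|-1-\sigma\ge|J|-1.
$$

Thus, $\theta\ge\theta_P$.

Conversely, by (13), the positive numbers among $1-\theta_P\rho_i$, $m_i\ge2$, sum to at most $1$. Hence there is a probability vector $w$ with $1-w_i\le\theta_P\rho_i$ whenever $m_i\ge2$. In these classes, put $z_g=1/(\rho_i(1-\pi_g))$; in the one-agent classes, put $z_g=1$. Then $\sum_{g\in C_i}\pi_gz_g=1$, and each term in (12) is either $(1-w_i)/\rho_i\le\theta_P$ or $0$. ∎

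**Proof of Corollary 2.** Item 1 holds because (13) vanishes exactly when no admissible $J$ has two elements.

For item 2, convexity of $p/(1-p)$ gives $\rho_i\ge m_i/(m_i-1)$. The function $m/(m-1)$ is convex and decreasing for $m>1$, so $\sum_{i\in J}\rho_i\ge k/(1-k/n)$, where $k=|J|$. The fraction in (13) is therefore at most

$$
\Big(1-\frac1k\Big)\Big(1-\frac kn\Big)\le\Big(1-\frac1{\sqrt n}\Big)^2.
$$

For the system described in item 2 and $k=\sqrt n$, all these inequalities are equalities. ∎

**Proof of Theorem 4.** If $\nu=1$, then $S_\varepsilon=I$, so assume that $\nu\ge2$.

1\. We first estimate the cost. Let $A$ be the orthogonal projection onto the span of the indicator vectors of the final classes, and let $M=\varepsilon I+(1-\varepsilon)A$. By (11) and (14),

$$
S_\varepsilon x-x=Mf,\qquad\text{where}\quad
f=\sum_i\beta_i(\varepsilon)\Big(\sum_lw_l\mu_l(x)-\mu_i(x)\Big)\pi^i\in T_P^\perp.
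$$

Since $S_\varepsilon x$ and $Sx$ both belong to $T_P$, we have $f^{\rm T}Mf=f^{\rm T}(Sx-x)\le\|f\|\,d(x)$. Furthermore, $(1+\varepsilon)M=M^2+\varepsilon I$. The standard argument for the Kantorovich inequality (see [15, Section 7.4]) now gives

$$
2\sqrt\varepsilon\,\|f\|\,\|Mf\|\le\|Mf\|^2+\varepsilon\|f\|^2=(1+\varepsilon)f^{\rm T}Mf\le(1+\varepsilon)\|f\|\,d(x).
$$

This is the required bound on the cost.

To estimate the overshoot, put $\theta=\max\{1,\sqrt{\varepsilon n}/4\}$. Fix $g\in C_i$, and write $m=m_i$ and $\delta=\pi_g-1/m$. Since $\|\pi^i\|^2-1/m=\sum_{g'\in C_i}(\pi_{g'}-1/m)^2$, we have

$$
\frac1{\beta_i(\varepsilon)}\ge\frac1m+\varepsilon\delta^2.
$$

Likewise, $\beta_l(\varepsilon)\le m_l$ for all $l$, so $B=\sum_{l\ne i}\beta_l(\varepsilon)\le n-m$. Consequently,

$$
z_g(1-w_i)=\frac{1/m+\varepsilon\delta}{1/\beta_i(\varepsilon)+1/B}
\le\frac{1/m+\varepsilon\delta}{1/m+1/(n-m)+\varepsilon\delta^2}.
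$$

If $\delta\le0$, this is less than $1\le\theta$. Let $\delta>0$. As $1-\pi_g\le1-\delta$, the term of agent $g$ in (12) is at most $\theta$, provided that

$$
\varepsilon\omega\le(\theta-1)\Big(\frac1m+\frac1{n-m}\Big)+\Big(\frac\delta m+\frac1{n-m}\Big),
\qquad\omega=\delta\big(1-(\theta+1)\delta\big). \tag{A.6}
$$

By the Cauchy–Schwarz inequality, the right-hand side of (A.6) is at least $\big(4(\theta-1)+(1+\sqrt\delta)^2\big)/n$. We may assume that $\omega>0$. Using $\omega\le1/(4(\theta+1))$ and $\omega\le\delta(1-2\delta)$, we obtain

$$
n\varepsilon\omega\le16(\theta^2-1)\omega+16\omega\le4(\theta-1)+16\delta(1-2\delta).
$$

It remains to check that $16\delta(1-2\delta)\le(1+\sqrt\delta)^2$. For $\delta\ge1/4$, the left-hand side is at most $2$, and the right-hand side is at least $9/4$. For $\delta\le1/4$, the right-hand side is at least $1+5\delta$, and $32\delta^2-11\delta+1>0$ because its discriminant is negative. This proves (A.6).

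2\. If $\sqrt\varepsilon=K-\kappa$, then $1/\sqrt\varepsilon=K+\kappa$, so the bound on the cost equals $K$. If $\sqrt{\varepsilon n}\le4$, the overshoot is at most $1$. Otherwise, $n\ge17$ and $K\le1/\sqrt\varepsilon<\sqrt n/4<\sqrt{n-1}$. By (1) and item 2 of Theorem 2,

$$
\frac{\sqrt{\varepsilon n}}4=\frac{(K-\kappa)\sqrt n}4\le F_n(K)+\frac14<\Theta_n(K)+\frac1{32}+\frac14<\Theta_n(K)+0.3.\qquad∎
$$

**Proof of Theorem 5.** *Upper bound.* Let $\theta>0$. As in the proof of Theorem 1, we may normalize the opinions, this time so that $\min x=0$ and $\max x=1$. Then $c=\alpha^{\rm T}x\in[0,1]$. We leave the nonbasic opinions unchanged and construct $y$ in each final class separately. In this construction, all vectors are restricted to $C_i$, and $\mu=\mu_i(x)$.

If $\mu=c$, take $y=x$. The case $\mu>c$ reduces to the case $\mu<c$ by the substitution $x\mapsto\mathbf 1-x$. For $\mu<c$, put

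$$
u=\mathbf 1-x,\qquad\bar u=\beta_i(1-\mu)\pi^i,\qquad D=\|\bar u\|,\qquad\lambda=\frac{c-\mu}{1-\mu}\in(0,1].
$$

Here $\bar u$ is the orthogonal projection of $u$ onto the span of $\pi^i$, and by (6), $Sx-x=\lambda\bar u$ on $C_i$. Define

$$
s=\max\{0,1-\theta/D\},\qquad y=x+\lambda\big(su+(1-s)\bar u\big).
$$

Then $\mu_i(y)=c$ and $0\le y_g\le1+(1-s)D\le1+\theta$. Since $\theta/D+D/(4\theta)\ge1$, we have $s\le D/(4\theta)$. Therefore, on $C_i$,

$$
\|y-Sx\|=\lambda s\|u-\bar u\|\le\lambda s\sqrt n\le\frac{\sqrt n}{4\theta}\,\|Sx-x\|.
$$

Squaring and summing over the classes gives (4) with $\kappa=\sqrt n/(4\theta)$.

*Lower bound.* Take $P_{j,t}$, $x$, $m$, and $a$ from Section 4. The consensus $c=\alpha^{\rm T}x$ is the common value of the components of $Sx$ in the second class. By (8),

$$
c=1-\frac{t(1+t)}{m(1+a^2)}.
$$

Let $y$ lead to this consensus and satisfy (3), and let $\bar y$ be the mean of its components over the followers. The equality $\mu_1(y)=c$ and the inequality $(1+t)^2/m\le a^2$ give

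$$
y_1+t\bar y=(1+t)c\ge1+\frac t{1+a^2}.
$$

Since $y_1\le1+\theta$, $\|y-x\|\ge\sqrt j\,|\bar y|$, and $d(x)\le t$, it follows that

$$
K_n^\alpha(\theta)\ge\frac{\sqrt j}t\Big(\frac1{1+a^2}-\frac\theta t\Big). \tag{A.7}
$$

For $\theta=0$, the right-hand side tends to infinity as $t\to0$. For fixed $\theta>0$, take $t=2\theta$ and $m=\lfloor\sqrt n\rfloor$. Then $j\sim n$ and $a\to0$ as $n\to\infty$, so the right-hand side of (A.7) is asymptotic to $\sqrt n/(4\theta)$. This matches the upper bound. ∎
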